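\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}
\numberwithin{thm}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{\bf Optimal Estimation of Large Population Covariance Matrices from Non-Gaussian Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study samples $T^{1/2}z$, where $z$ has i.i.d.\ coordinates, the dimension is proportional to the sample size, and the eigenvalues of $T$ are spread out. For every non-Gaussian law of the coordinates with four moments, optimal shrinkage of the sample eigenvalues can be beaten at leading order, even if the eigenvectors of $T$ are uniformly random. For log-concave coordinates with Lipschitz score, and a class of priors containing the inverse Wishart law, we determine the optimum. It equals the optimum for Gaussian samples accompanied by a noisy copy of $z$, at a noise level fixed by two scalar equations.
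\end{abstract}

\section{Introduction}

How much does a sample tell us about the covariance matrix of a large population? The standard model for this question takes the $n$ samples to be the columns of $X=T^{1/2}Z$, where $T$ is the $p\times p$ population covariance matrix, $Z$ has i.i.d.\ standardized entries with law $\mu$, and $p/n\to c$. At leading order, the spectrum of the sample covariance matrix $B=XX'/n$ does not depend on $\mu$. This is true of its limiting distribution \cite{S95}. Baik and Silverstein \cite{BS} showed that it is also true of the outliers in a spiked model, including the critical values $1\pm\sqrt c$.

The same universality underlies the theory of estimating $T$. If nothing is known about the population eigenvectors, one keeps the eigenvectors of $B$ and corrects its eigenvalues. Ledoit and P\'ech\'e \cite{LP} found the best correction, and Ledoit and Wolf \cite{LW} turned it into an estimator. Neither the correction nor its limiting loss depends on $\mu$. For Gaussian samples and a rotationally invariant prior, the Bayes estimator does have the eigenvectors of $B$; see \cite{BBP}.

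For other samples, however, $B$ is not a sufficient statistic. Can one then do better, what is the best one can do, and which feature of $\mu$ decides it? We find that one can always do better. In the log-concave case, non-Gaussianity is worth exactly as much as a second observation $\sqrt s\,Z+\text{noise}$ in the Gaussian model. The number $s$ depends on $\mu$ only through the error of estimating one variable with law $\mu$ in Gaussian noise.

The closest earlier results concern signals of \emph{finite rank}. Perry, Wein, Bandeira and Moitra \cite{PWBM} showed that an entrywise transformation improves principal component analysis for non-Gaussian spiked Wigner matrices. Jung, Chung and Lee \cite{JCL1,JCL2} obtained such an improvement in the model of \cite{BS}. For signals of \emph{rank proportional to $p$}, the exact results known to us rely on rotational invariance \cite{BBP,PBM}, or optimize only over invariant estimators \cite{LP,LW}. Going beyond invariance has been studied by non-rigorous methods for matrix factorization \cite{BCKO}. The present paper (i) treats order $p^2$ unknown parameters, (ii) allows a likelihood with no rotational symmetry, and (iii) optimizes over all estimators.

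\subsection{Model}

All matrices are real. We write $A'$ for the transpose, $|A|$ for the Frobenius norm and $\|A\|$ for the operator norm. Let $\mu$ have mean $0$, variance $1$ and a finite fourth moment. Let $Z$ be $p\times n$ with i.i.d.\ entries of law $\mu$, independent of $T$, and set
\begin{equation}
 X=T^{1/2}Z,\qquad B=\frac1nXX',\qquad W=T^{-1/2},\qquad N=np .
\end{equation}
The square root is the positive definite one. Throughout, $p/n\to c\in(0,\infty)$.

A prior on $T$ is called \emph{regular} if there are positive constants $a<b$, $\kappa$, $K$, $\delta$, independent of $p$, with the following properties.
\begin{itemize}
\item[(a)] $W$ has density proportional to $e^{-pG(W)}$ on $\cK=\{W=W':aI\le W\le bI\}$.
\item[(b)] $G=G_p$ is a $C^3$ function on all symmetric matrices, invariant under conjugation by permutation matrices, with $G(0)=0$, $|\nabla G(0)|\le Kp$ and
\[
 \kappa|A|^2\le D^2G(A,A)\le K|A|^2,\qquad |D^3G(A,A,A)|\le K|A|^3 .
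\]
\item[(c)] The set $\cK_0=\{(a+\delta)I\le W\le (b-\delta)I\}$ has probability at least $1-Ke^{-\delta p}$.
\end{itemize}
An example is the inverse Wishart law with $k$ degrees of freedom, $\lim k/p\in(1,\infty)$, after removal of an event of exponentially small probability. This is checked at the end of section \ref{sec:tools}.

For a continuous function $g$, the smallest risk that any estimator of $g(T)$ can have is
\begin{equation}
 R_p^\mu(g)=\frac1p\,\E\bigl|g(T)-\E[g(T)\mid X]\bigr|^2 .
\end{equation}
Let $I_p^\mu=I(T;X)$ be the mutual information.

In the \emph{Gaussian model with a copy of strength $s\ge0$}, the entries of $Z$ are standard Gaussian, and one observes
\begin{equation}\label{eq:copy}
 X=T^{1/2}Z\qquad\text{and}\qquad \sqrt s\,Z+\tilde Z,
\end{equation}
where $\tilde Z$ is an independent standard Gaussian matrix. Let $R_p(g;s)$ and $I_p(s)$ be the smallest risk and the mutual information for these observations. Let $m_p(s)$ be the smallest mean square error, per entry, for estimating $Z$ from them. None of these three quantities involves $\mu$.

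Finally, for independent $\xi\sim\mu$ and $\gamma\sim N(0,1)$, set
\begin{equation}
 \mmse_\mu(\rho)=\E\Var(\xi\mid\sqrt\rho\,\xi+\gamma),\qquad
 \eta_\mu(\rho)=h(\xi\mid\sqrt\rho\,\xi+\gamma),
\end{equation}
where $h$ is differential entropy.

\subsection{Results}

In the first theorem, $T$ has Haar distributed eigenvectors. Its eigenvalues are deterministic, lie in a fixed compact subset of $(0,\infty)$, and have limiting distribution $H$. For continuous $\varphi$, the loss $p^{-1}|\varphi(B)-T|^2$ has a limit in probability. The infimum $L_0$ of these limits is the loss of optimal shrinkage, and it depends only on $H$ and $c$.

\begin{thm}[general entries]\label{thm1}
Suppose that $\mu$ is not Gaussian and $H$ is not a point mass. There are a polynomial $\varphi$, a function $\psi(x)=\sin kx$ or $\cos kx$, and constants $\epsilon\in\mathbb R$, $\delta_0>0$, depending only on $\mu,H,c$, such that
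\begin{equation}\label{eq:That}
 \hat T=\varphi(B)+\frac{\epsilon}{2n}\bigl(\psi(X)X'+X\psi(X)'\bigr)
\end{equation}
satisfies $p^{-1}|\hat T-T|^2\le L_0-\delta_0$ with probability tending to one. Here $\psi$ acts entrywise.
\end{thm}

Our main result says how far the improvement can go.

\begin{thm}[log-concave entries]\label{thm2}
Suppose that the prior is regular and that $\mu$ has density $e^{-V}$, with $V$ convex and $V'$ Lipschitz. Let $J=\E V'(\xi)^2$ be its Fisher information.
\begin{itemize}
\item The equations
\begin{equation}\label{eq:fixed}
 m_p(s)=\mmse_\mu(\rho)=\frac1{1+s+\rho}
\end{equation}
have exactly one solution $(s_p,\rho_p)\in[0,\infty)^2$. It satisfies $s_p\le J-1$, and $\liminf s_p>0$ unless $\mu$ is Gaussian.
\item For every continuous $g$,
\begin{equation}\label{eq:risk}
 R_p^\mu(g)-R_p(g;s_p)\to0 .
\end{equation}
\item The mutual information satisfies
\begin{equation}\label{eq:info}
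 \frac{I_p^\mu}{np}=\frac{I_p(s_p)}{np}+\frac12\log\frac{2\pi e}{1+s_p+\rho_p}-\eta_\mu(\rho_p)+o(1).
\end{equation}
\end{itemize}
\end{thm}

Thus one number $s_p$ accounts for the whole effect of $\mu$ on the estimation of $T$, of $T^{-1}$, and of every other continuous function of $T$. Since the copy in \eqref{eq:copy} can be discarded, Gaussian samples are asymptotically the least informative in this class.

For one family of priors the Gaussian quantities have closed forms. Let $W$ have density proportional to
\begin{equation}\label{eq:solvable}
 (\det W)^{-n}\exp\Bigl(-\frac{\alpha p}2|W-I|^2\Bigr),\qquad \tfrac12I\le W\le 2I .
\end{equation}
Let $\sigma$ be the probability measure on $[\frac12,2]$ that minimizes
\[
 \int\Bigl(\frac\alpha2(w-1)^2+\frac1c\log w\Bigr)d\sigma(w)-\frac12\iint\log|w_1-w_2|\,d\sigma(w_1)\,d\sigma(w_2).
\]
Let $H$ be the law of $w^{-2}$ under $\sigma$, and let $F$ be the corresponding limiting spectral distribution of $B$.

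\begin{thm}[a solvable prior]\label{thm3}
There is $\alpha_0(c)$ such that for $\alpha>\alpha_0(c)$ the prior \eqref{eq:solvable} is regular. For $\mu$ as in Theorem \ref{thm2}, the smallest risk for estimating $T^{-1/2}$ then converges to
\begin{equation}
 \mathcal R(s)=\iint\frac{c\,dF(x)\,dF(y)}{2c\alpha+(1+s)(x+y)},
\end{equation}
where $(s,\rho)$ is the unique solution in $[0,\infty)^2$ of
\begin{equation}\label{eq:fixed3}
 \frac c2\cdot\frac{1-2\alpha\mathcal R(s)}{1+s}=\mmse_\mu(\rho)=\frac1{1+s+\rho}.
\end{equation}
\end{thm}

\subsection{Discussion}

The equations \eqref{eq:fixed} have a simple reading. We shall prove that the whole data matrix tells us as much about one entry of $Z$ as a single Gaussian measurement of strength $\rho$. Given that measurement, knowing that the entry has law $\mu$ lowers the error from $1/(1+\rho)$ to $\mmse_\mu(\rho)$. A Gaussian entry would need a further measurement of strength $s$ to do as well. In a spiked model $X$ reveals a typical entry of $Z$ almost exactly. Formally this is the case $\rho=\infty$, $s=J-1$, in line with the role of the Fisher information in \cite{PWBM,JCL1,JCL2}. In Theorem \ref{thm2}, $\rho_p$ stays bounded.

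Equations of this shape are familiar from expectation consistent inference \cite{OW} and from linear regression with a \emph{known} rotationally invariant design \cite{LFSW}. Reeves \cite{Re} expressed them as an additivity of Legendre transforms, and we use that formulation. Here the linear map is the unknown. Deriving a first order differential equation for the information follows Mourrat \cite{Mo}; see also \cite{BM}. Representing derivatives by a diffusion goes back to Helffer and Sj\"ostrand \cite{HS}, and deducing normality from small higher derivatives is in the spirit of Chatterjee \cite{Ch}. The step that replaces rotational invariance is Lemma \ref{lem:key}. It uses permutation symmetry and a logarithmic Sobolev inequality to show that no entry of $Z$ responds appreciably to any other.

The results have limits that we do not remove. Theorem \ref{thm2} needs convexity of both $V$ and $G$, so for Bernoulli entries, or for $H$ with atoms, we have only Theorem \ref{thm1}. For a general regular prior we have no closed form for $m_p$ and $R_p$. They are variances under explicit strongly log-concave densities and can be evaluated by sampling. Finally, the square root of $T$ matters: the theorems concern the symmetric root, as used in \cite{BS,LP}, and not an unknown rotation of $Z$.

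Section \ref{sec:tools} collects the results we quote. In section \ref{sec:entry} we find the posterior law of one entry of $Z$ and deduce a differential equation for the mutual information. Section \ref{sec:proof} contains the proofs of the three theorems.

\section{Results of Ledoit and P\'ech\'e, and other tools}\label{sec:tools}

Let $(x_i,\mathbf u_i)$ and $(\tau_j,\mathbf v_j)$ be the eigenpairs of $B$ and $T$, and let $\Pi_p=p^{-1}\sum_{i,j}\langle \mathbf u_i,\mathbf v_j\rangle^2\delta_{(x_i,\tau_j)}$. Let $\underline m$ be the Stieltjes transform of the limiting spectral distribution of $X'X/n$.

\begin{prop}[\cite{LP}]\label{prop:LP}
In the setting of Theorem \ref{thm1}, $\Pi_p$ converges weakly in probability to the measure $\Pi$ with second marginal $H$ and
\[
 \int\frac{\Pi(dx\mid\tau)}{x-z}=-\frac1{z(1+\tau\underline m(z))},\qquad \operatorname{Im}z>0 .
\]
\end{prop}

The paper \cite{LP} assumes twelve moments. Truncation removes this, since it changes $B$ by an arbitrarily small amount in normalized trace norm. Also $\|B\|\le C$ with probability tending to one \cite{YBK}. Hence $L_0=\int\Var_\Pi(\tau\mid x)\,dF(x)$, where $F$ is the first marginal of $\Pi$. By \cite{SC}, $\underline m$ extends continuously to $(0,\infty)$ and has positive imaginary part on a nonempty open set. For $x$ in that set, Stieltjes inversion gives
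\begin{equation}\label{eq:overlap}
 \Pi(dx,d\tau)=\frac{\tau\operatorname{Im}\underline m(x)}{\pi x|1+\tau\underline m(x)|^2}\,dx\,dH(\tau).
\end{equation}

We also use the following standard facts.
\begin{itemize}
\item[(A)] \emph{Gaussian channels} \cite{GSV,PP}. Let $S_1,S_2$ be random vectors with all moments. Suppose that $\sqrt{s_j}S_j$, $j=1,2$, are observed in independent standard Gaussian noise, along with fixed side information. The conditional mutual information $I$ satisfies
\[
 \partial_{s_j}I=\tfrac12\E\tr\Sigma_{jj},\qquad \partial_{s_j}\partial_{s_k}I=-\tfrac12\E|\Sigma_{jk}|^2,
\]
where $\Sigma_{jk}$ is the posterior covariance of $S_j$ and $S_k$.

\item[(B)] \emph{Log-concave measures} \cite{BGL,BL}. Consider a density proportional to $e^{-\Phi}$ on a convex set. If $D^2\Phi\ge A$ for a fixed matrix $A>0$, its covariance is at most $A^{-1}$. If $D^2\Phi\ge\kappa$, it satisfies the Poincar\'e and logarithmic Sobolev inequalities with constants depending only on $\kappa$. So does its product with Wiener measure. By Jensen's inequality, the logarithmic Sobolev inequality implies
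\begin{equation}\label{eq:LSI}
 \E[U^2]\,\log\frac1{\Prob(U\ne0)}\le C\,\E|\nabla U|^2 .
\end{equation}
On the whole space, its quadratic Wasserstein distance from any $\nu_1\propto e^{-\Phi_1}$ is at most $\kappa^{-1}\|\nabla\Phi-\nabla\Phi_1\|_{L^2(\nu_1)}$.

\item[(C)] \emph{Norms} \cite{Se}. A $p\times n$ matrix with i.i.d.\ centered entries having all moments has operator norm $O(\sqrt p)$ in every $L^q$.

\item[(D)] \emph{Matrix functions.} Let $g_1,g_2,\ell''\in C_c^\infty(\mathbb R)$ and $k\ge2$. In the Frobenius norm, and uniformly in the dimension, $w\mapsto g_1(w)$ is Lipschitz and the $k$th derivative of $(w,y)\mapsto\tr g_1(w)g_2(y)$ is bounded. Also $|D^k\tr\ell(w)(A,\dots,A)|\le C|A|^2\|A\|^{k-2}$. These bounds follow from Fourier inversion and Duhamel's formula for $e^{itw}$. If $\ell$ is convex, so is $\tr\ell(w)$.
\end{itemize}

From now on $\ell$ is a fixed convex function with $\ell''\in C_c^\infty$ and $\ell=-\log$ on $[a,2b]$.

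\begin{rem}
Let $kT^{-1}$ be a standard Wishart matrix with $k$ degrees of freedom. The Jacobian of $W\mapsto W^2$ is $\prod_{i\le j}(w_i+w_j)$ in terms of the eigenvalues of $W$. So on $\cK$, up to a constant,
\[
 pG(W)=\tfrac k2|W|^2+(k-p-\tfrac12)\tr\ell(W)+\tfrac12\tr\ell(W\otimes I+I\otimes W).
\]
Condition (b) follows from (D). For $a$ small and $b$ large, (c) follows from Gaussian concentration of the extreme singular values.
\end{rem}

\section{Determination of the posterior law of one entry}\label{sec:entry}

In this section the prior is regular, and we make the stronger assumption
\begin{equation}\label{eq:strong}
 V\in C^3,\qquad \kappa\le V''\le K,\qquad |V'''|\le K,
\end{equation}
where we may take $\kappa\le1\le K$. It is removed in section \ref{sec:approx}.

For $0\le\theta\le\pi/2$, let $f_\theta=e^{-V_\theta}$ be the density of $\xi\cos\theta+\gamma\sin\theta$. Write $\mmse_\theta$ and $\eta_\theta$ for its scalar functions, and $\phi=f_{\pi/2}$ for the standard normal density. The function $f_\theta$ is a marginal of a planar density $e^{-\mathcal V(x,y)}$ with Hessian between $\kappa$ and $K$ and bounded third derivatives. Hence $\kappa\le V_\theta''\le K$ by \cite{BL}. With moments taken conditionally on $x$,
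\[
 V_\theta'''=\E\mathcal V_{xxx}-3\Cov(\mathcal V_{xx},\mathcal V_x)+\E(\mathcal V_x-\E\mathcal V_x)^3,
\]
which is bounded by (B). So \eqref{eq:strong} holds for all $V_\theta$ after enlarging $K$. Differentiation under the integral gives $f_\theta+|\partial_\theta f_\theta|\le Ce^{-x^2/C}$. Since all $f_\theta$ are standardized,
\begin{equation}\label{eq:orth}
 \int x^j\,\partial_\theta f_\theta(x)\,dx=0,\qquad j=0,1,2 .
\end{equation}

Fix $\hat g\in C_c^\infty(\mathbb R)$. Let the entries $Z_e$ be independent with densities $e^{-V_e}$. For $s\ge0$ and $0\le\lambda\le\lambda_0$, consider the data
\begin{equation}
 d=(X,S,Y),\qquad X=W^{-1}Z,\quad S=sZ+\sqrt s\,\tilde Z,\quad Y=\sqrt{\lambda p}\,\hat g(W)+\Xi .
\end{equation}
Here $\Xi$ is a standard Gaussian vector in the space of symmetric matrices, and $\lambda_0>0$ is a small constant. The observation $Y$ lets us read off the risk from the information. In the \emph{homogeneous model}, $V_e=V_\theta$ for all $e$. The \emph{cavity model} is the same, except that the entry $o=(1,1)$ is standard Gaussian. All estimates below are uniform for $(\theta,s,\lambda)$ in compact sets.

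For a symmetric matrix $\omega$, put $w=\omega/\sqrt p$ and $z=wX$, and define
\begin{equation}\label{eq:Phi}
\begin{split}
 \Phi(\omega,d)={}&pG(w)+n\tr\ell(w)+\sum_e\Bigl(V_e(z_e)+\frac s2z_e^2-S_ez_e\Bigr)\\
 &-\sqrt\lambda\,p\tr\bigl(\chi(Y/\sqrt p)\,\hat g(w)\bigr)+\frac{\lambda p}2\tr\hat g(w)^2 ,
\end{split}
\end{equation}
where $\chi\in C_c^\infty$ is the identity on $[-3,3]$. Let $\Phi^0$ be the same expression with $\chi(y)=y$. The posterior law $\nu$ of $\sqrt p\,W$ is proportional to $e^{-\Phi^0}$ on $\sqrt p\,\cK$. Let $e^{\Psi(d)}$ be its normalizing constant. Up to a factor depending only on the prior, $e^{\Psi}$ is the density of $d$ with respect to Lebesgue measure times the law of $(\sqrt s\tilde Z,\Xi)$.

We compare $\nu$ with the probability measure $\tilde\nu=e^{-\Phi-\tilde\Psi(d)}d\omega$ on all symmetric matrices. For small $\lambda_0$, (D) gives
\begin{equation}\label{eq:convex}
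 \frac\kappa2|A|^2+\frac\kappa p|AX|^2\le D_\omega^2\Phi(A,A)\le C\Bigl(1+\frac{\|X\|^2}p\Bigr)|A|^2 .
\end{equation}
Call a random variable \emph{tame} if each of its moments is bounded uniformly in $p$. Set
\[
 L=1+p^{-1/2}\bigl(\|\omega\|+\|X\|+\|S\|+\|(V_e'(z_e))_e\|\bigr).
\]

\begin{lem}\label{lem:compare}
In either model, $\Psi-\tilde\Psi$ and the total variation distance between $\nu$ and $\tilde\nu$ are exponentially small in $p$, in every $L^q$. If $\omega$ is drawn from $\tilde\nu$, then $L$ is tame. These statements remain true when \eqref{eq:strong} is weakened to $0\le V''\le K$.
\end{lem}

\begin{proof}
The average of $\nu$ over the data is the prior. By (c) and Markov's inequality, outside an event of exponentially small probability we have $\|Y\|\le3\sqrt p$ and $\nu(w\notin\cK_0)\le e^{-\delta p/2}$. Then $\nu$ is $\tilde\nu$ conditioned on $w\in\cK$. Apply \eqref{eq:LSI} under $\tilde\nu$ to $U=(1-\operatorname{dist}(\omega,\sqrt p\,\cK_0))_+$, which vanishes for $w\notin\cK$ when $p$ is large. This gives
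\[
 0\le\tilde\Psi-\Psi=\log\frac1{\tilde\nu(w\in\cK)}\le C\,\frac{\nu(w\notin\cK_0)}{\nu(w\in\cK_0)}\le Ce^{-\delta p/2}.
\]
For all $d$, the numbers $|\Psi|$ and $|\tilde\Psi|$, and each moment of $|\omega|$ under $\tilde\nu$, are bounded by polynomials in $p$ and $|d|$. This follows from $D^2_\omega\Phi\ge\kappa/2$ and the polynomial bounds on $\Phi$ and $\Phi^0$. So the exceptional event is negligible, and the first claim follows.

It also follows that we may draw $\omega$ from $\nu$ in the second claim. In that case $(w,z,d)$ has the law of $(W,Z,d)$. The variables $V_e'(z_e)$ are then independent and centered, and (C) applies; the single entry $o$ does not affect it. The term $\kappa|AX|^2/p$ in \eqref{eq:convex} was not used.
\end{proof}

Write $u=(\omega,d)$, regard $z$ as a function of $u$, and put $\|A\|_*=\max_{e\ne o}|A_e|$.

\begin{lem}\label{lem:deriv}
In the cavity model, for all directions $u_1,u_2,u_3$,
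\begin{align}
 |D^2\Phi(u_1,u_2)|&\le CL^2|u_1||u_2|,\label{eq:D2}\\
 |D^3\Phi(u_1,u_2,u_3)|&\le CL^2\bigl(\|Dz(u_1)\|_*+p^{-1/2}|u_1|\bigr)|u_2||u_3| .\label{eq:D3}
\end{align}
\end{lem}

\begin{proof}
By (b) and (D), the terms of \eqref{eq:Phi} outside the sum have second derivatives $O(1)$ and third derivatives $O(p^{-1/2})$. Call the sum $Q(z,S)$. Its second derivatives are bounded, and $\|\nabla_zQ\|\le CL^2\sqrt p$. The map $z=\omega X/\sqrt p$ satisfies
\[
 |Dz(u_1)|\le CL|u_1|,\qquad D^2z(u_1,u_2)=p^{-1/2}(\omega_1X_2+\omega_2X_1),\qquad D^3z=0 .
\]
Since $|\langle\nabla_zQ,\omega_1X_2\rangle|\le\|\nabla_zQ\||\omega_1||X_2|$, the chain rule gives \eqref{eq:D2}. In the third derivative, the terms containing $D^2z$ are at most $CLp^{-1/2}|u_1||u_2||u_3|$. What remains is $\sum_eV_e'''(z_e)\prod_{j}Dz(u_j)_e$, and $V_o'''=0$.
\end{proof}

Let $E$ be the $p\times n$ matrix unit at $o$. Two directions in the space of data matter:
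\[
 v_1=(0,E,0),\qquad v_2=\frac{\partial d}{\partial Z_o}=(W^{-1}E,\,sE,\,0).
\]
Moving along $v_1$ tilts the posterior law of $z_o$. Moving along $v_2$ changes the true entry.

\begin{lem}\label{lem:key}
In the cavity model, uniformly for $t$ in compact sets, $\|D^2\tilde\Psi(d+tv_1)\|$ is tame. Moreover, for $v\in\{v_1,v_2\}$,
\[
 |D^3\tilde\Psi(d+tv_1)(v,v,\cdot)|\to0\quad\text{in every }L^q .
\]
\end{lem}

\begin{proof}
Let $\Lambda(t)=\tilde\Psi(d+tv_1)-\tilde\Psi(d)=\log\int e^{tz_o}d\tilde\nu$. By \eqref{eq:convex} and (B), $\Lambda''\le1/\kappa$. The density $e^{tz_o-\Lambda(t)}$ therefore has second moment at most $e^{t^2/\kappa}$, and $L$ stays tame when $d$ is replaced by $d+tv_1$. We make this replacement for the rest of the proof.

\emph{Step 1: responses.} Let $\beta$ be an independent two-sided Brownian motion in the symmetric matrices, and let $\omega_\tau$ be the stationary solution of
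\[
 d\omega_\tau=-\nabla_\omega\Phi(u_\tau)\,d\tau+\sqrt2\,d\beta_\tau,\qquad u_\tau=(\omega_\tau,d).
\]
Given the data, $\omega_\tau$ has law $\tilde\nu$. The drift is globally Lipschitz in $\omega$, and by \eqref{eq:convex} the linearized flow contracts at rate $\kappa/2$. Hence $\omega_\tau$ is the limit of the solutions started from $0$ in the distant past. The same is true of its first two derivatives with respect to the data and to Cameron--Martin shifts of $\beta$, which solve the linearized equations.

For a process $P_\tau$, write $\overline P_\tau=\int_0^\infty e^{-\kappa r/2}P_{\tau-r}\,dr$. If $P$ is stationary and tame, so is $\overline P$. Let a dot denote the derivative along $v$, and let $\partial$ denote the derivative along an arbitrary unit direction in $(d,\beta)$. By \eqref{eq:D2},
\begin{equation}\label{eq:first}
 |\dot u_\tau|+|\partial u_\tau|\le M_\tau:=C\bigl(1+\overline{L^2}_\tau\bigr).
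\end{equation}
The second derivative $\partial\dot\omega_\tau$ solves the linearized equation with forcing $-D^3\Phi(\dot u_\tau,\partial u_\tau,\cdot)$. Put $\varepsilon_\tau=\|Dz(\dot u_\tau)\|_*$. By \eqref{eq:D3},
\begin{equation}\label{eq:second}
 |\partial\dot u_\tau|\le C\,\overline{L^2(\varepsilon+p^{-1/2}M)M}_\tau .
\end{equation}
Since $\varepsilon\le CLM$, all these bounds are tame.

\emph{Step 2: $\varepsilon_0\to0$.} Let $\cX=(\sqrt p\,W,Z,\tilde Z,\Xi)$. Its law is strongly log-concave on a convex set, so (B) applies to $(\cX,\beta)$. The derivative of $\cX\mapsto d$ has norm at most $C(1+\|X\|/\sqrt p)$, and that of $\cX\mapsto v$ has norm $O(p^{-1/2})$.

Regard $b_e=Dz(\dot u_0)_e$ as a function of $(\cX,\beta)$. By \eqref{eq:first} and \eqref{eq:second}, there is one tame variable $M_*$ with
\[
 \sum_eb_e^2\le M_*^2,\qquad \max_e|\nabla b_e|\le M_* .
\]
The construction is invariant in law under permutations of the rows and of the columns that fix $o$; row permutations act on symmetric matrices by conjugation. Each $e\neq o$ has an orbit of size at least $\min(p,n)-1$. Therefore $\E b_e^2\le C/p$ for $e\ne o$.

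Fix $r>0$ and let $U_e=\min\{1,(|b_e|/r-1)_+\}$. Then $\Prob(U_e\ne0)\le C/(pr^2)$, and \eqref{eq:LSI} yields
\[
 \Prob(|b_e|\ge2r)\,\log(pr^2/C)\le Cr^{-2}\,\E\bigl[M_*^2\,1_{|b_e|>r}\bigr].
\]
Sum over $e\ne o$ and use $\sum_e1_{|b_e|>r}\le M_*^2/r^2$. This gives
\[
 \Prob(\varepsilon_0\ge2r)\le\frac{C\,\E M_*^4}{r^4\log(pr^2/C)}\to0 .
\]
As $\varepsilon_0$ is tame, it tends to $0$ in every $L^q$. By stationarity and \eqref{eq:second}, so does $|\ddot u_0|$.

\emph{Step 3.} We have $\nabla\tilde\Psi=-\E_\beta\nabla_d\Phi(u_0)$. One differentiation gives $\|D^2\tilde\Psi\|\le C\,\E_\beta[L_0^2M_0]$. Two differentiations along $v$ give
\[
 |D^3\tilde\Psi(v,v,\cdot)|\le C\,\E_\beta\bigl[L_0^2\bigl((\varepsilon_0+p^{-1/2}M_0)M_0+|\ddot u_0|\bigr)\bigr].
\]
Both claims follow.
\end{proof}

\begin{lem}\label{lem:cavity}
Consider the cavity model along a convergent sequence of parameters. Every subsequence has a further subsequence along which the following hold, for some $\rho\in[0,\infty)$.
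\begin{itemize}
\item[(i)] The posterior law of $Z_o$ given $d$ converges in distribution, as a random measure, to the posterior law of a standard Gaussian $\xi$ given $\sqrt\rho\,\xi+\gamma$.
\item[(ii)] With $\zeta(x)=\E[\Psi(d)\mid Z_o=x]$, we have $\int\zeta\,\partial_\theta f_\theta\,dx\to0$.
\end{itemize}
\end{lem}

\begin{proof}
By Lemma \ref{lem:key} and the bounds on the derivatives of $d$ and $v$ in Step 2, the gradient of $D^2\tilde\Psi(d)(v,v)$ with respect to $\cX$ tends to $0$ in $L^2$. The Poincar\'e inequality and tameness give
\begin{equation}\label{eq:conc}
 D^2\tilde\Psi(d)(v,v)-\E D^2\tilde\Psi(d)(v,v)\to0\quad\text{in every }L^q,\qquad v=v_1,v_2 .
\end{equation}

(i) Pass to a subsequence with $\E\Lambda''(0)\to\varsigma$. By the Cram\'er--Rao inequality and \eqref{eq:convex},
\[
 \Lambda''(0)\ge\frac{|\nabla_\omega z_o|^2}{C(1+\|X\|^2/p)}.
\]
The numerator is at least $1/(2p)$ times the squared norm of the first column of $X$. Hence $\varsigma>0$.

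Lemma \ref{lem:key} shows that $\Lambda'''(t)\to0$ in $L^1$, locally uniformly in $t$. With \eqref{eq:conc}, this gives $\Lambda(t)-t\Lambda'(0)\to\varsigma t^2/2$ in probability for each $t$. By Lemma \ref{lem:compare}, the conditional law of $Z_o-\Lambda'(0)$ given $d$ therefore tends to $N(0,\varsigma)$ in probability. Since $Z_o$ is standard Gaussian,
\[
 e^{-t^2/2}=e^{-\varsigma t^2/2}\,\E e^{it\Lambda'(0)}+o(1).
\]
So $\varsigma\le1$, and $\Lambda'(0)$ converges in law to $N(0,1-\varsigma)$. This is (i) with $\rho=1/\varsigma-1$.

(ii) Let $k$ be the solution of $k''=\partial_\theta f_\theta$ that vanishes at $-\infty$. By \eqref{eq:orth}, $|k|\le Ce^{-x^2/C}$ and $\int k\,dx=0$. Both $k/\phi$ and $\partial_\theta f_\theta/\phi$ are bounded in $L^{q}(\phi)$ for some $q>1$. By H\"older's inequality and Lemma \ref{lem:compare}, we may replace $\Psi$ by $\tilde\Psi$ in $\zeta$. Then
\[
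 \int\zeta\,\partial_\theta f_\theta\,dx=\int\zeta''k\,dx=\E\Bigl[D^2\tilde\Psi(d)(v_2,v_2)\,\frac{k(Z_o)}{\phi(Z_o)}\Bigr].
\]
The last factor has mean zero, so this tends to $0$ by \eqref{eq:conc}.
\end{proof}

We return to the homogeneous model. Set
\[
 i_p(\theta,s,\lambda)=\frac1NI(W;d),\qquad m_p(\theta,s,\lambda)=\E\Var(Z_o\mid d).
\]
Given $X$, the matrix $Z$ is a function of $W$. Hence (A) gives
\begin{equation}\label{eq:IMMSE}
 \partial_si_p=\frac{m_p}2,\qquad \partial_\lambda i_p=\frac1{2n}\E\bigl|\hat g(W)-\E[\hat g(W)\mid d]\bigr|^2,\qquad \partial_sm_p\le-m_p^2 .
\end{equation}
Under $\tilde\nu$, the covariance of $(z,\sqrt p\,\hat g(w))$ has bounded norm by \eqref{eq:convex} and (B). It acts on a space of dimension $O(N)$. By (A) and Lemma \ref{lem:compare},
\begin{equation}\label{eq:C11}
 \|D^2_{(s,\lambda)}i_p\|\le C .
\end{equation}
Let $\rho_\theta:(0,1]\to[0,\infty)$ be the inverse of the decreasing function $\mmse_\theta$, and define the continuous function
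\begin{equation}
 \cH(\theta,m)=-(\partial_\theta\eta_\theta)(\rho_\theta(m)).
\end{equation}

\begin{prop}\label{prop:HJ}
Uniformly on compact sets of parameters, $m_p$ is bounded away from $0$ for large $p$, and
\[
 \partial_\theta i_p-\cH(\theta,m_p)\to0 .
\]
\end{prop}

\begin{proof}
Let $\E_o$ and $\langle\cdot\rangle$ denote expectation and posterior expectation in the cavity model. Suppose the entry $o$ is given a standardized density $f$ instead of $\phi$. The density of $d$ is then multiplied by $\langle f/\phi\rangle$, where $f/\phi$ is evaluated at $Z_o$. The expected log-likelihood given $W$ depends on $f$ only through $\int f\log f$. Therefore
\begin{equation}\label{eq:oneentry}
 I(W;d)=\mathrm{const}+\int f\log f-\E_o\bigl[\langle f/\phi\rangle\log\langle f/\phi\rangle\bigr]-\int\zeta f .
\end{equation}
By symmetry, $\partial_\theta i_p$ equals the derivative of $I(W;d)$ when only the law of $Z_o$ is varied. Thus
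\begin{align*}
 \partial_\theta i_p&=\int\partial_\theta f_\theta\log f_\theta-\E_o\bigl[\langle\partial_\theta f_\theta/\phi\rangle\log\langle f_\theta/\phi\rangle\bigr]-\int\zeta\,\partial_\theta f_\theta,\\
 m_p&=1-\E_o\bigl[\langle Z_of_\theta/\phi\rangle^2/\langle f_\theta/\phi\rangle\bigr].
\end{align*}
Take a subsequence as in Lemma \ref{lem:cavity}. The term containing $\zeta$ tends to $0$. The brackets converge jointly in law to their scalar counterparts. To see this, approximate the functions inside them in $L^1(\phi)$ by bounded continuous functions, and use that conditional expectation is a contraction.

The integrands are uniformly integrable. Indeed, $\langle\partial_\theta f_\theta/\phi\rangle$ is bounded in some $L^q$ with $q>1$. The logarithm is bounded in every $L^q$, since it is at least $\langle\log(f_\theta/\phi)\rangle$ and its exponential has mean one. The ratio in $m_p$ is at most $\langle Z_o^2f_\theta/\phi\rangle$, which is bounded in some $L^q$ with $q>1$.

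For the scalar channel of strength $\rho$,
\[
 -\eta_\theta(\rho)=\tfrac12\log(1+\rho)+\int f_\theta\log f_\theta-\E_o\bigl[\langle f_\theta/\phi\rangle\log\langle f_\theta/\phi\rangle\bigr].
\]
Hence $\partial_\theta i_p\to-\partial_\theta\eta_\theta(\rho)$ and $m_p\to\mmse_\theta(\rho)>0$. The sequence of parameters and the initial subsequence were arbitrary, which proves the proposition.
\end{proof}

\section{Proof of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}\label{sec:proof}

\subsection{When $\mu$ is arbitrary}

We prove Theorem \ref{thm1}. Put $A=T^{1/2}$, $a_1=\int\sqrt\tau\,dH$ and $a_2=(\int\tau\,dH-a_1^2)^{1/2}$. By concentration on the sphere,
\[
 \max_{i,j}|A_{ij}-a_1\delta_{ij}|\to0,\qquad \max_i|T_{ii}-a_1^2-a_2^2|\to0
\]
in probability. We condition on $T$ and assume these limits. For $\psi$ as in the theorem, define
\[
 c_2=\E\psi'(a_1\xi+a_2\gamma),\qquad c_1=\E[\xi\,\psi(a_1\xi+a_2\gamma)]-a_1c_2 .
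\]
For $\psi(x)=e^{ikx}$ we would get $c_1=e^{-a_2^2k^2/2}\,\E[(\xi-ika_1)e^{ika_1\xi}]$. If this vanished for every $k$, the characteristic function of $\xi$ would be Gaussian. So we can choose a sine or a cosine with $c_1\ne0$.

Let $z$ be a column of $Z$, and put $x=Az$ and $r=\psi(x)-c_1z-c_2x$. We claim that
\begin{equation}\label{eq:resid}
 \sup_{\|Q\|\le1}\E|z'Qr|=o(p),
\end{equation}
where the supremum is over deterministic matrices.

By the central limit theorem, $(z_i,x_i)$ converges in law to $(\xi,a_1\xi+a_2\gamma)$, uniformly in $i$. Hence $\E r_iz_i\to0$. For $j\ne i$, Taylor expansion in $z_j$ gives $\E\psi(x_i)z_j=A_{ij}(c_2+o(1))$. Therefore $|\E rz'|^2=o(p)$, and $\E z'Qr=o(p)$.

To bound the fluctuations we may assume that the entries are bounded, since truncation changes $z'Qr/p$ by a uniformly small amount in $L^1$. The quadratic parts have variance $O(p)$. The function $P(z)=z'Q\psi(Az)$ satisfies $|\nabla P|^2\le Cp$. Uniformly as $z_j$ is varied,
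\[
 |\partial_j^2P|\le C+C\sum_i|(Q'z)_i|A_{ij}^2 .
\]
The matrix $(A_{ij}^2)$ has bounded norm, so the squares of these bounds sum to $O(p)$. The Efron--Stein inequality gives $\Var P=O(p)$, and \eqref{eq:resid} follows.

Write $B=B_0+xx'/n$, with $B_0$ independent of $z$. On $\{\|B\|\le C\}$, the vector $B^jx$ is a combination of $x,B_0x,\dots,B_0^jx$ with bounded coefficients. So \eqref{eq:resid} implies that $x'B^jr=o(p)$ in $L^1$ on this event, and likewise for $x'Tr$. Let $\Theta=(\psi(X)X'+X\psi(X)')/(2n)$. Averaging over the columns, we find for $Q=T$ and for $Q=B^j$ that
\[
 \tr\Theta Q=c_1\tr A^{-1}BQ+c_2\tr BQ+o(p)
\]
in probability. By Proposition \ref{prop:LP}, for every polynomial $\varphi$,
\[
 \frac1p\tr\Theta(T-\varphi(B))\to\Delta(\varphi):=\int x\,(c_1\tau^{-1/2}+c_2)(\tau-\varphi(x))\,d\Pi(x,\tau).
\]

Let $\varphi$ approach $\E_\Pi[\tau\mid x]$ in $L^2(\Pi)$. The limiting loss of $\varphi(B)$ tends to $L_0$, and
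\[
 \Delta(\varphi)\to\Delta:=c_1\int x\,\Cov_\Pi(\tau^{-1/2},\tau\mid x)\,dF(x).
\]
This covariance of a decreasing and an increasing function is never positive. It is strictly negative wherever \eqref{eq:overlap} holds, because $H$ is not a point mass. Hence $\Delta\ne0$.

Since $\psi$ is bounded, $|\Theta|^2\le C_1p$ with probability tending to one. Take $\epsilon=\Delta/C_1$ and expand the square in the loss of \eqref{eq:That}. The result is at most $L_0-\Delta^2/C_1$, up to $o(1)$ and an error that the choice of $\varphi$ makes arbitrarily small. This proves Theorem \ref{thm1}.

\subsection{When $\mu$ is smooth and strongly log-concave}\label{sec:smooth}

We begin with the first assertion of Theorem \ref{thm2}, which does not need \eqref{eq:strong}. Note that $m_p(s)=m_p(\pi/2,s,0)$, and let $\rho_0$ be the inverse of $\mmse_\mu$. The system \eqref{eq:fixed} is equivalent to $\Gamma_p(s)=1$ and $\rho=\rho_0(m_p(s))$, where
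\[
 \Gamma_p(s)=m_p(s)\bigl(1+s+\rho_0(m_p(s))\bigr).
\]

In the model \eqref{eq:copy}, the posterior covariance of $Z$ is at most $(1+s)^{-1}$ by (B). So (A) gives $m_p+(1+s)m_p'\ge0$. For the scalar posterior, integration by parts gives
\[
 \rho\Var(\xi)+\Cov(\xi,V'(\xi))=1 .
\]
The covariance is positive, since $V'$ is nondecreasing and not constant. Thus $\rho\Var(\xi)<1$, and by (A) the continuous function $\Upsilon(\rho)=\mmse_\mu(\rho)/|\mmse_\mu'(\rho)|-\rho$ is positive. With $\rho=\rho_0(m_p(s))$ and \eqref{eq:IMMSE},
\begin{equation}\label{eq:mono}
 \Gamma_p'=m_p+(1+s)m_p'+|m_p'|\,\Upsilon(\rho)\ge m_p^2\,\Upsilon(\rho)>0 .
\end{equation}
By Proposition \ref{prop:HJ} for Gaussian entries, this lower bound is uniform for large $p$ and bounded $s$.

The best linear estimator and the van Trees inequality give
\[
 (J+\rho)^{-1}\le\mmse_\mu(\rho)\le(1+\rho)^{-1}.
\]
Hence $\Gamma_p(0)\le1\le\Gamma_p(J-1)$. So the solution exists, is unique, and has $s_p\le J-1$. Estimating $Z$ by a multiple of $X$ shows that $m_p\le1-a^2/b^2$. Therefore $\rho_p$ stays in a compact subset of $(0,\infty)$. If $\mu$ is not Gaussian, the linear estimator is strictly suboptimal there, and $s_p=1/\mmse_\mu(\rho_p)-1-\rho_p$ is bounded away from $0$.

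Now assume \eqref{eq:strong}. The square root of each risk is Lipschitz in $g$ for the supremum norm. So it suffices to treat smooth $g$, and we choose $\hat g(w)=g(w^{-2})$ on $[a,b]$.

By Proposition \ref{prop:HJ} and \eqref{eq:IMMSE}, the functions $i_p-i_p(0,0,0)$ are uniformly Lipschitz on compact sets. Along a subsequence they converge locally uniformly to a function $i$. By \eqref{eq:C11}, their derivatives in $s$ and $\lambda$ converge locally uniformly too. So $i$ is $C^1$ and
\begin{equation}\label{eq:HJ}
 \partial_\theta i=\cH(\theta,2\partial_si).
\end{equation}
Moreover $2\partial_si$ takes values in $(0,1]$, and it is strictly decreasing in $s$ by \eqref{eq:IMMSE}.

Let $\Omega$ be the set of $(\theta,m,\lambda)$ with $0<\lambda<\lambda_0$ such that $2\partial_si(\theta,s,\lambda)=m$ for some $s>0$. It is relatively open in $[0,\pi/2]\times(0,1)\times(0,\lambda_0)$. On it, $s=s(\theta,m,\lambda)$ is unique and continuous. Define
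\[
 P(\theta,m,\lambda)=\max_{s\ge0}\Bigl(i(\theta,s,\lambda)-\frac{sm}2\Bigr)-\max_{\rho\ge0}\Bigl(-\eta_\theta(\rho)-\frac{\rho m}2\Bigr).
\]
Since $\partial_\rho\eta_\theta=-\mmse_\theta/2$, the second maximum is attained at $\rho_\theta(m)$. The envelope theorem and \eqref{eq:HJ} show that on $\Omega$
\[
 \partial_\theta P=0,\qquad 2\partial_mP=\rho_\theta(m)-s(\theta,m,\lambda),\qquad \partial_\lambda P=\partial_\lambda i .
\]
Thus $P$, $\partial_mP$ and $\partial_\lambda P$ are locally independent of $\theta$.

Fix $s_0>0$ and $0<\lambda<\lambda_0$, and put $m=2\partial_si(0,s_0,\lambda)$. Increase $\theta$ from $0$. As long as $(\theta,m,\lambda)$ stays in $\Omega$,
\begin{equation}\label{eq:char}
 s(\theta,m,\lambda)=s_0+\rho_\theta(m)-\rho_0(m).
\end{equation}
Observing the two summands of $\xi\cos\theta+\gamma\sin\theta$ through separate channels can only help. As in \cite{VG}, this gives
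\[
 \mmse_\theta(\rho)\ge\cos^2\theta\,\mmse_\mu(\rho)+\frac{\sin^2\theta}{1+\rho}\ge\mmse_\mu(\rho).
\]
So the right side of \eqref{eq:char} stays in $[s_0,s_0+1/m]$. By continuity the path cannot leave $\Omega$, and it reaches $\theta=\pi/2$. There $\rho_{\pi/2}(m)=1/m-1$, and the conditional entropy is $\frac12\log(2\pi em)$.

Equate $P$ and its derivatives at the two ends of the path, and let $s_0,\lambda\downarrow0$. With $m=2\partial_si(0,0,0)$, $\rho=\rho_0(m)$ and $s=1/m-1-\rho\ge0$, we obtain
\begin{gather*}
 2\partial_si(\pi/2,s,0)=m,\qquad \partial_\lambda i(\pi/2,s,0)=\partial_\lambda i(0,0,0),\\
 i(0,0,0)=i(\pi/2,s,0)+\tfrac12\log(2\pi em)-\eta_\mu(\rho).
\end{gather*}
The first identity says that $\Gamma_p(s)\to1$, so $(s_p,\rho_p)\to(s,\rho)$ by \eqref{eq:mono}. In view of \eqref{eq:IMMSE}, the second gives \eqref{eq:risk} and the third gives \eqref{eq:info} along the subsequence. Every subsequence has such a further subsequence, so both hold in general.

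\subsection{When $\mu$ is log-concave}\label{sec:approx}

Suppose only that $0\le V''\le K$. Mollify $V$ at scale $\epsilon$, add $\epsilon x^2$, normalize and standardize. The resulting law $\mu^\epsilon$, with density $e^{-V^\epsilon}$, satisfies \eqref{eq:strong} with constants depending on $\epsilon$. Write $o_\epsilon(1)$ for a quantity that tends to $0$ with $\epsilon$, uniformly for large $p$. For small $\epsilon$ we have $(V^\epsilon)''\le K+1$ and
\[
 |V^\epsilon(x)-V(x)|\le o_\epsilon(1)(1+x^2),\qquad |(V^\epsilon)'(x)-V'(x)|\le o_\epsilon(1)(1+|x|).
\]
These laws have uniformly exponential tails. So we can couple the entries with $Z_e^\epsilon-Z_e\to0$ in every $L^q$. Use the same $W$ in both models, and take $s=\lambda=0$.

With $z=\omega X/\sqrt p$, formula \eqref{eq:Phi} gives
\[
 |\nabla_\omega\Phi^\epsilon-\nabla_\omega\Phi|\le\frac{\|X^\epsilon\|}{\sqrt p}\Bigl(CL|X^\epsilon-X|+o_\epsilon(1)(\sqrt N+|z|)\Bigr)+L|X^\epsilon-X| .
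\]
When $\omega$ is drawn from $\tilde\nu$, the mean square of this is $o_\epsilon(1)N$, by Lemma \ref{lem:compare} and (C). The prior alone makes $\Phi^\epsilon$ strongly convex, uniformly in $\epsilon$. By (B), the expected squared Wasserstein distance between $\tilde\nu$ and $\tilde\nu^\epsilon$ is $o_\epsilon(1)N$. So the two posterior means of $\hat g(W)$ differ by $o_\epsilon(1)\sqrt p$ in $L^2$, up to an exponentially small error.

By Jensen's inequality, $\tilde\Psi-\tilde\Psi^\epsilon$ lies between the averages of $\Phi^\epsilon-\Phi$ under $\tilde\nu^\epsilon$ and $\tilde\nu$. Both are $o_\epsilon(1)N$ in $L^1$. Since $I_p^\mu=-Nh(\mu)-\E\Psi$ plus a term depending only on the prior, we conclude that
\[
 \lim_{\epsilon\to0}\limsup_{p\to\infty}\Bigl(|R_p^{\mu^\epsilon}(g)-R_p^\mu(g)|+\frac1N|I_p^{\mu^\epsilon}-I_p^\mu|\Bigr)=0 .
\]

The solutions $(s_p^\epsilon,\rho_p^\epsilon)$ for $\mu^\epsilon$ lie in a fixed compact set, because the Fisher information of $\mu^\epsilon$ is at most $K+1$. On that set $\mmse_{\mu^\epsilon}\to\mmse_\mu$ and $\eta_{\mu^\epsilon}\to\eta_\mu$ uniformly. Thus $\Gamma_p(s_p^\epsilon)=1+o_\epsilon(1)$. By \eqref{eq:mono}, $(s_p^\epsilon,\rho_p^\epsilon)=(s_p,\rho_p)+o_\epsilon(1)$. Finally, $R_p(g;s)$ and $I_p(s)/N$ are uniformly Lipschitz in $s$, by \eqref{eq:IMMSE} and \eqref{eq:C11}. Applying section \ref{sec:smooth} to $\mu^\epsilon$ and letting $\epsilon\to0$ completes the proof of Theorem \ref{thm2}.

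\subsection{When the prior is \eqref{eq:solvable}}

Take $a=\frac12$, $b=2$ and, up to a constant, $G(W)=\frac\alpha2|W-I|^2-\frac np\tr\ell(W)$. For large $\alpha$, condition (b) follows from (D). To check (c), consider the law proportional to $e^{-pG}$ on all symmetric matrices. Its stationary Langevin diffusion satisfies
\[
 W_0=I+\frac{\Xi}{\sqrt{\alpha p}}+\frac np\int_0^\infty e^{-\alpha\tau}\ell'(W_{-\tau})\,d\tau,
\]
where $\Xi$ is a standard Gaussian symmetric matrix. Since $\ell'$ is bounded, $\|W_0-I\|\le2/\sqrt\alpha+C/\alpha$ outside an event of exponentially small probability. So the prior is regular. The spectral distribution of $W$ converges to $\sigma$ \cite[Section 2.6]{AGZ}, and that of $B$ converges to $F$ \cite{S95}.

For Gaussian entries and $\lambda=0$, the terms containing $\ell$ in \eqref{eq:Phi} cancel, and $\tilde\nu$ is Gaussian. In the variable $w$, its precision form is $A\mapsto\alpha p|A|^2+(1+s)n\tr(ABA)$. In the eigenbasis of $B$ this form is diagonal, with eigenvalues
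\[
 \pi_{ij}=\alpha p+(1+s)n\,\frac{x_i+x_j}2,\qquad i\le j .
\]
By Lemma \ref{lem:compare}, for $g(\tau)=\tau^{-1/2}$,
\[
 R_p(g;s)=\frac1p\,\E\sum_{i\le j}\frac1{\pi_{ij}}+o(1),\qquad m_p(s)=\frac1p\,\E\sum_{i\le j}\frac{x_i+x_j}{2\pi_{ij}}+o(1).
\]
These converge, locally uniformly in $s$, to $\mathcal R(s)$ and to the left side of \eqref{eq:fixed3}. By \eqref{eq:mono}, the limit of $\Gamma_p$ is strictly increasing. Hence \eqref{eq:fixed3} has a unique solution, and it is the limit of $(s_p,\rho_p)$. Theorem \ref{thm3} now follows from \eqref{eq:risk}.

\end{document}
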